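# A short proof of the generalized extended Condorcet criterion for rank aggregation with ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank aggregation under the generalized Kendall-tau distance combines complete rankings, possibly with ties, and charges a penalty $p$ for a pair that is tied in only one of two compared rankings. Akbari and Escobedo showed that, for $0<p\le 1$, this problem satisfies the Generalized Extended Condorcet criterion (GXCC). That is, if each item in an ordered partition is pairwise preferred, by a margin depending on $p$, over all items in later subsets, then every optimal ranking follows the partition. This paper gives a one-paragraph proof of their theorem. The objective is written as a sum whose terms can all be minimized by one ranking, so every optimal ranking must minimize each term. The proof needs no exchange step, contradiction, induction, or auxiliary graph. It also identifies all optimal rankings under such a partition, and it adapts in a few lines to enlarged GXCC and to the non-strict strong Condorcet criterion of Kawashima and Sukegawa.

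**Keywords:** Rank aggregation; Kendall-tau distance; Condorcet criterion; Rankings with ties; Computational social choice

## 1. Introduction

Rank aggregation turns several ordered lists into one consensus list, a task that arises in voting, meta-search [1], and bioinformatics [2]. Distance-based methods select a ranking that is closest in total to the inputs. The best known of these, Kemeny aggregation [3], is NP-hard [4], so it is useful to know when an instance splits into smaller ones.

Condorcet-type properties provide such splittings. Truchon [5] established the Extended Condorcet criterion (XCC) for strict rankings, and Yoo and Escobedo [6] gave a non-strict version (NXCC). Akbari and Escobedo [7] extended both to RANK-AGG($p$), the aggregation problem for the penalty distance of Fagin et al. [8]. Their main theorem [7, Theorem 3] states that RANK-AGG($p$) satisfies GXCC for every $p\in(0,1]$. Its proof improves a supposed counterexample with two subsets and then extends the conclusion to more subsets, one cut at a time.

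A parallel line of work uses directed graphs. Andrieu et al. developed graph-based partitioning for $p=1$ [9] and, later, a framework for a parameterized family of Kemeny scores [10]. Ando et al. [11] strengthened XCC for the linear ordering problem. Recently, Kawashima and Sukegawa [12] extended that result to ties and arbitrary pairwise weights. Their non-strict strong Condorcet criterion (NSCC) implies GXCC, and it is proved by an exchange argument in an equivalent optimization problem over arc sets.

The proof given here does not modify an optimal ranking. It bounds the objective from below term by term and notes that the bound is attained, so that GXCC is the equality case. Both ingredients have precedents. Termwise lower bounds appear in [13] and [7, Proposition 1], and concatenating optimal rankings of the subsets is the basis of existing partitioning methods, notably that of Andrieu et al. [9]. The contribution is the short derivation, not the criteria themselves. Specifically, this paper:

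- Proves GXCC in one paragraph, for every $p\in(0,1]$ and any number of subsets.
- Obtains from the same argument all optimal rankings under a standard or enlarged GXCC partition.
- Recovers NSCC without the reformulation over arc sets.

Section 2 fixes the notation. Section 3 gives the proof and its consequences and compares it with earlier proofs. Section 4 concludes.

## 2. Notation and preliminaries

Let $\mathcal X=\{1,\dots,n\}$ be the set of items. A *ranking* is a weak order on $\mathcal X$, so all items are ranked and ties are allowed. It is recorded as a vector $\boldsymbol\pi$, with $i\succ_{\boldsymbol\pi}j$ when $\pi_i<\pi_j$ and $i\approx_{\boldsymbol\pi}j$ when $\pi_i=\pi_j$. Fix input rankings $\boldsymbol\pi^1,\dots,\boldsymbol\pi^m$ and a penalty $p\in(0,1]$.

**Definition 1.** For distinct items $i$ and $j$, let $s_{ij}$ count the inputs that rank $i$ ahead of $j$, and let $t_{ij}$ count those that tie them.

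**Definition 2** (Fagin et al. [8]). The distance $K^{(p)}$ between two rankings is a sum over unordered pairs of items. A pair contributes $1$ if the rankings order it strictly in opposite ways, $p$ if exactly one of them ties it, and $0$ otherwise.

**Definition 3.** RANK-AGG($p$) asks for a ranking $\boldsymbol\pi$ that minimizes $F(\boldsymbol\pi)=\sum_{l=1}^m K^{(p)}(\boldsymbol\pi,\boldsymbol\pi^l)$.

Adding the contributions of each pair over the inputs gives $F=\sum_{\{i,j\}}c_{ij}$, where

$$
c_{ij}(\boldsymbol\pi)=
\begin{cases}
s_{ji}+p\,t_{ij} & \text{if } i\succ_{\boldsymbol\pi}j,\\
s_{ij}+p\,t_{ij} & \text{if } j\succ_{\boldsymbol\pi}i,\\
p\,(s_{ij}+s_{ji}) & \text{if } i\approx_{\boldsymbol\pi}j.
\end{cases}
\tag{1}
$$

Given an ordered partition $X_1,\dots,X_w$ of $\mathcal X$, a *cross pair* is a pair $(i,j)$ with $i\in X_k$, $j\in X_{k'}$, and $k<k'$. Let $\mathcal C$ be the set of cross pairs. Let $F_k$ be the sum of $c_{ij}$ over the unordered pairs inside $X_k$. It depends only on how the ranking orders $X_k$, and it is the objective of the *subproblem* obtained by restricting the inputs to $X_k$.

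## 3. Proving the generalized Condorcet criterion and its variants

### 3.1. GXCC partitions

**Definition 4** (Akbari and Escobedo [7]). An ordered partition is a *GXCC partition* if

$$
s_{ij}>\max\left(\frac{1-p}{p}\,s_{ji}+t_{ij},\ s_{ji}\right)\qquad\forall (i,j)\in\mathcal C.
\tag{2}
$$

**Theorem 1** (GXCC). *Let $p\in(0,1]$, and let $X_1,\dots,X_w$ be a GXCC partition. Then every optimal ranking of RANK-AGG($p$) places $i$ strictly ahead of $j$ for all $(i,j)\in\mathcal C$.*

**Proof.** Group the objective as

$$
F=F_1+\dots+F_w+\sum_{(i,j)\in\mathcal C}c_{ij}.
\tag{3}
$$

The second and third values in (1) exceed the first by

$$
s_{ij}-s_{ji}\qquad\text{and}\qquad p\left(s_{ij}-\frac{1-p}{p}\,s_{ji}-t_{ij}\right),
\tag{4}
$$

which are positive for a cross pair by (2). Thus each $c_{ij}$ in (3) is minimized exactly when $i\succ j$. Now list $X_1,\dots,X_w$ one after another, ordering each $X_k$ so as to minimize $F_k$. This ranking minimizes all terms of (3) at once. Hence a ranking minimizes their sum if and only if it minimizes each of them. In particular, every optimal ranking has $i\succ j$ for all $(i,j)\in\mathcal C$. $\square$

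The equivalence at the end of the proof also justifies solving the subproblems separately.

**Corollary 1.** *Under the assumptions of Theorem 1, the optimal rankings are exactly the concatenations, in the order $X_1,\dots,X_w$, of optimal rankings of the subproblems.*

**Proof.** A ranking minimizes the cross terms of (3) exactly when it is a concatenation in this order. It minimizes $F_k$ exactly when its restriction to $X_k$ solves that subproblem. $\square$

**Example 1.** Let $p=3/4$, with inputs $(1,2,3,3)$, $(2,1,3,3)$, $(1,2,2,2)$, and $(3,2,1,4)$. Take $X_1=\{1,2\}$ and $X_2=\{3,4\}$, which satisfy (2). Table 1 lists the six terms of (3). One ranking can attain all the column minima, so the optimal value is their sum, $25/4$. The optimal rankings are those that attain them all, namely $1\succ2\succ3\approx4$ and $2\succ1\succ3\approx4$.

**Table 1.** Terms of (3) in Example 1, with minima in bold.

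| Relation | $F_1=c_{12}$ | $F_2=c_{34}$ | $c_{13}$ | $c_{14}$ | $c_{23}$ | $c_{24}$ |
|---|---|---|---|---|---|---|
| $i\succ j$ | **2** | 9/4 | **1** | **0** | **7/4** | **3/4** |
| $j\succ i$ | **2** | 13/4 | 3 | 4 | 11/4 | 15/4 |
| $i\approx j$ | 3 | **3/4** | 3 | 3 | 9/4 | 9/4 |

### 3.2. Enlarged partitions and arbitrary pairwise costs

An *enlarged GXCC partition* satisfies (2) with $\ge$ in place of $>$. By [7, Corollary 1], at least one optimal ranking follows such a partition. The argument above gives this and describes the other optimal rankings too.

**Corollary 2** (Enlarged GXCC). *Let $p\in(0,1]$, and let $X_1,\dots,X_w$ be an enlarged GXCC partition. A ranking $\boldsymbol\pi$ is optimal if and only if its restriction to each $X_k$ is optimal and $c_{ij}(\boldsymbol\pi)=s_{ji}+p\,t_{ij}$ for all $(i,j)\in\mathcal C$. In particular, concatenating optimal rankings of the subproblems in the order $X_1,\dots,X_w$ gives an optimal ranking.*

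**Proof.** The differences (4) are nonnegative, so each cross term has minimum $s_{ji}+p\,t_{ij}$, attained when $i\succ j$. The concatenation therefore still minimizes all terms of (3), and the optimal rankings are again those that minimize each term. $\square$

Next, replace the three values in (1) by arbitrary real costs for each unordered pair. Following [12], with costs equal to negated weights, define a directed graph $H$ on $\mathcal X$ as follows:

- A pair whose three costs are equal receives no arc.
- A pair for which one strict order, say $i\succ j$, is the unique cheapest relation receives only the arc $(i,j)$.
- Any other pair receives both arcs.

**Corollary 3** (NSCC; Kawashima and Sukegawa [12, Theorem 1]). *If $(i,j)$ is an arc of $H$ joining distinct strongly connected components, then every ranking of minimum total cost places $i$ strictly ahead of $j$.*

**Proof.** Let $X_1,\dots,X_w$ be the components in topological order, so that every arc between components is a cross pair. No cross pair $(i,j)$ has an arc $(j,i)$. Its cost is therefore either constant, if it has no arc, or minimized exactly when $i\succ j$, if it has the arc $(i,j)$. The concatenation from Theorem 1 thus minimizes all terms of (3), and so does every optimal ranking. $\square$

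### 3.3. Comparison with earlier proofs

The subtraction (4), which says that $i\succ j$ is the cheapest relation for a cross pair, is shared with [7]. The simplification lies in passing from this fact about single pairs to all optimal rankings.

The proof in [7] makes that passage in four steps. It assumes a violating optimum for two subsets, rearranges it, determines the sign of the resulting change in the objective, and then iterates over the $w-1$ cuts. The decomposition into subproblems is stated as a consequence.

The proof in [12] normalizes the weights, encodes rankings as unicycle-free arc sets, and proves that the two optimization problems are equivalent. It then exchanges arcs, checks three feasibility conditions, and derives a contradiction. A concatenation appears in [12, Corollary 1], but its optimality is deduced from the criterion.

In Theorem 1, these steps are replaced by the observation that one ranking minimizes all terms of (3). That ranking is feasible by construction, and the number of subsets plays no role. The criterion and the decomposition follow together.

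This step-by-step comparison is limited to [7] and [12]. The proofs in [5,6,9–11] were not examined in detail, and no priority is claimed for splitting the objective as in (3).

## 4. Conclusion and future research

For every $p\in(0,1]$, GXCC is the equality case of a termwise lower bound on RANK-AGG($p$). The same observation describes all optimal rankings under standard and enlarged partitions, and it yields NSCC for arbitrary pairwise costs. The argument relies on the objective being a sum over pairs. It would be of interest to determine which distances on larger subsets of items admit an equally direct treatment.
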